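# When Do Ten Steps of $k$-Means Suffice for Mixtures of Two Gaussians?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lloyd's $k$-means algorithm is the hard-assignment counterpart of EM. On a mixture of two Gaussians, both converge geometrically if they are given infinitely many samples. We determine the exponent of the number of iterations that Lloyd's algorithm takes on a finite sample from a well-separated mixture. Draw $n\ge d$ points, with $n=\tilde O(d)$, from $\frac12\mathcal N(\mu,I_d)+\frac12\mathcal N(-\mu,I_d)$, and start the algorithm at the true means. There is a sharp threshold at $\|\mu\|^2=\log d$. At $\|\mu\|^2=1.001\log d$, the algorithm stops within ten steps. Below the threshold, down to $\|\mu\|^2=(\log d)^{3/4}$, it takes $d^{1/2+o(1)}e^{-\|\mu\|^2/2}$ steps, and its activity decays like $1/t^2$. In particular, $k$-means can take $n^{1/2-o(1)}$ iterations on two Gaussians with vanishing overlap. To our knowledge, this is the first polynomial lower bound on its number of iterations for a Gaussian mixture.

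## 1 Introduction

*Lloyd's algorithm* [Llo82] is the standard heuristic for $k$-means clustering. Given points $x_1,\dots,x_n\in\mathbb R^d$ and initial centers, it assigns each point to its nearest center and then repeats, for $t=1,2,\dots$:

- Move each center to the mean of its cluster.
- Reassign each point to its nearest center.

We write $N_t$ for the number of points that change cluster in step $t$. The algorithm stops at step $T=\min\{t:N_t=0\}$.

In the worst case $T$ is exponential [Vat11], and after a random perturbation of the input it is at most a large polynomial [AMR11]. Chaudhuri, Dasgupta and Vattani [CDV09] asked whether convergence is faster on well-clustered inputs. The basic example of such an input is a sample from
$$0.5\cdot\mathcal N(\mu,I_d)+0.5\cdot\mathcal N(-\mu,I_d),\qquad \nu:=\|\mu\|.$$

Earlier results on this model suggest a very fast algorithm. Population EM converges geometrically [DTZ17, XHM16]. In one dimension, Daskalakis, Tzamos and Zampetakis [DTZ17] show that ten steps from a start at infinity give 1% error. An EM step from infinity is exactly a $k$-means step, and the population version of $k$-means converges geometrically too [CDV09]. The finite-sample analyses in [CDV09, DTZ17], however, draw fresh points in every iteration. We study Lloyd's algorithm as it is run, with two free centers and one sample, and we give it the true means as its starting point.

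**A Threshold for Fast Termination.** Suppose that $d\le n\le d\cdot\mathrm{polylog}(d)$.

**Informal Theorem** (Number of Iterations). *Let $\nu^2=\kappa\log d$. If $\kappa>1$, Lloyd's algorithm stops after a constant number of steps, and ten suffice for $\kappa\ge1.001$. If $0<\kappa<1$, it takes $d^{(1-\kappa)/2+o(1)}$ steps.*

The formal statements are Theorem 1 in Section 3 and Theorem 2 in Section 4. The threshold is half of the threshold $2\log n$ for classifying all points correctly [Nda22]. Theorem 2 also allows $\kappa\to0$, where the number of steps is $d^{1/2-o(1)}$.

**The Rate of Convergence.** The delay is not confined to the last few reassignments.

**Informal Theorem** (Inverse-Square Law). *Below the threshold, let $\rho=\sqrt d\,e^{-\nu^2/2}$. For every $1\le M\le\rho^2$, it takes $d^{o(1)}\rho/\sqrt M$ steps to reach a step that reassigns at most $M$ points.*

On the same sample EM contracts by a factor of $1/2$ in every step, once $n\ge Cd$; see Section 5.

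**Why the Algorithm Slows Down.** View the margins of the points as particles on a half-line. In suitable units, reassigning $N$ points gives every other particle a nearly independent Gaussian kick of variance $N$. The particles kicked across zero are reassigned next, and they supply the next kick. When the kicks shrink quickly, particles left near zero by earlier, larger kicks keep the process going. We show that this feedback holds the process near criticality, with each reassignment causing about one more.

Our main tool is a conservation law for solutions of the heat equation, run on a clock that counts reassignments. One choice of solution gives the upper bound, and another gives the lower bound.

**Related Work on the Running Time of $k$-Means.** The lower bounds of [HS05, AV06, Vat11] use constructed instances. For mixtures, Kumar and Kannan [KK10] and Lu and Zhou [LZ16] show that a well-initialized run soon becomes accurate. Our results concern the time to converge and are consistent with theirs. Lederman et al. [LSC+26] show that when $d\gg n$ and the noise is high, almost every partition is already a fixed point. For EM on one sample, see [BWY17, WZ21].

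Physicists have modeled local fields in spin glasses as diffusing particles and argued heuristically for marginal stability [EBBM06, MW15]. Our proof borrows Gaussian conditioning [Bol14], leave-one-out arguments (used for EM in [WZ21]), Young's summation argument [You36] and the hole-filling technique [Wid71]. The conservation law is a discrete relative of the integral equations for first passage times [Pes02].

## 2 Preliminary Observations

Logarithms are natural and $d\to\infty$. Set
$$\varepsilon=e^{-\nu^2/2},\qquad \rho=\varepsilon\sqrt d,\qquad \omega=\exp\big((\log d)^{2/3}\big).$$
Throughout, we assume $d\le n\le\omega d$ and $(\log d)^{3/4}\le\nu^2=O(\log d)$. Thus $1/\varepsilon$ exceeds every fixed power of $\omega$.

The letters $c,C$ denote positive constants. From now on $A\lesssim B$ and $A=\tilde O(B)$ mean $|A|\le\omega^CB$, and $A\approx B$ means $A\lesssim B\lesssim A$. All claims about the sample hold with probability $1-o(1)$. We call a quantity *negligible* if it is smaller than every power of $1/d$.

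Take $\mu=\nu e_1$ and write $x_i=(\xi_i,x_i')$ with $\xi_i\in\mathbb R$. Standard bounds give $\max|\xi_i|\lesssim1$ and $\|x_i\|^2=(1+o(1))d$, and the data matrix has $\|X\|\lesssim\sqrt d$. The initial labels are $m_i=\operatorname{sign}\xi_i$. They define clusters $C_\pm$ of sizes $n/2+\tilde O(\sqrt n)$, whose sums we call $S_\pm$.

Given labels $\ell\in\{\pm1\}^n$, let $L=\sum\ell_i$ and $\theta=\sum\ell_i(x_i-\bar x)$, where $\bar x$ is the sample mean. The cluster means are $\bar x\pm\theta/(n\pm L)$. So the next label of point $i$ is the sign of
$$\langle x_i-\bar x,\theta\rangle+b,\qquad b=\frac{L\|\theta\|^2}{n^2-L^2}.$$

Call $i$ *active* if $\nu|\xi_i|\le10\sqrt{d\log d/n}$, and let $A_0$ be the set of active points. We analyze the *one-way process*, in which only active points may change label, and each only once. Lemma 3 will identify it with Lloyd's algorithm. With $\theta_t,b_t$ computed from the labels before step $t$, it is given by
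$$h_i(t)=\frac{m_i(\langle x_i-\bar x,\theta_t\rangle+b_t)}{2\sqrt d},\qquad F_t=\{i\in A_{t-1}:h_i(t)<0\},\qquad A_t=A_{t-1}\setminus F_t .$$
The points of $F_t$ *move* in step $t$, and $N_t=|F_t|$. We stop when $N_t=0$ or after $\sqrt d$ steps. The *clock* is $\tau_t=N_1+\dots+N_{t-1}$.

Finally, let $W=\operatorname{span}(e_1,S_+,S_-)$, let $z_i$ be the projection of $m_ix_i$ on $W^\perp$, and put $v_t=\sum_{j\in F_t}z_j$.

**Lemma 1.** *We have $\mathbb E|A_0|\lesssim\varepsilon d$, and every inactive point has $h_i(1)\ge\sqrt n$. If $\rho$ exceeds every fixed power of $\omega$, then in addition:*

- *$N_1\approx\varepsilon d$;*
- *every interval $I$ contains $\lesssim\rho(|I|+1)$ of the active margins $h_i(1)$;*
- *the interval $(0,\sqrt{N_1}]$ contains $\gtrsim\rho\sqrt{N_1}$ of them.*

*Proof.* Let $\tilde m$ be $m$ minus its average. The first coordinate of $\theta_1$ is $(1+o(1))\nu n$. The others form $\theta'=\sum\tilde m_ix_i'$, of norm $(1+o(1))\sqrt{nd}$. Given $\xi$ and $\theta'$, the vector with entries $\langle x_i'-\bar x',\theta'\rangle$ equals $\tilde m\|\theta'\|^2/\|\tilde m\|^2+\|\theta'\|\Pi\gamma$. Here $\gamma$ is standard Gaussian and $\Pi$ projects orthogonally to $\tilde m$ and the all-ones vector. Hence
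$$h_i(1)=\alpha_i+\sigma_0m_i\gamma_i+\tilde O(1),\qquad \alpha_i=(1+o(1))\frac{\nu n|\xi_i|}{2\sqrt d}+O(\sqrt d),\qquad\sigma_0=(1+o(1))\frac{\sqrt n}2,$$
with $\alpha,\sigma_0$ independent of $\gamma$. This proves the claim about inactive points.

The density of $|\xi_i|$ is $\sqrt{2/\pi}\,\varepsilon e^{-x^2/2}\cosh(\nu x)$, which bounds $\mathbb E|A_0|$. When $\rho$ is large, it also gives $\gtrsim\varepsilon d$ points with $\nu|\xi_i|\le\sqrt{d/n}$. These have $\alpha_i=O(\sqrt n)$, so for them $\alpha_i+\sigma_0m_i\gamma_i$ has density $\gtrsim d^{-1/2}$ on $[-\sqrt n,\sqrt n]$. For all points this density is $O(d^{-1/2})$ everywhere. Chernoff bounds finish the proof. ∎

**Lemma 2.** *(a) Fix polynomially many rules for computing a vector $v$ from $\xi$, $S_\pm$, the sets $F_1,\dots,F_{t-1},F_t\setminus\{i\}$ and the points in these sets. For all these rules, all $t$, and all $i$ that have not moved before step $t$, we have $|\langle x_i,v\rangle|\lesssim\|v\|$.*

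*(b) If $i,j\in F_s$ and $v$ is a sum of consecutive $v_r$, then $|\langle z_i-z_j,v\rangle|\lesssim\|v\|$.*

*Proof.* (a) Let $\mathcal H_i$ be generated by $\xi$, $S_\pm$ and the active points other than $i$. Given $\mathcal H_i$, the vector $x_i'$ is Gaussian with covariance $(1-O(1/n))I$. Its mean is an average of at least $n/3$ of the $x_l'$, and so has norm $\lesssim1$. The process in which $i$ is forbidden to move is $\mathcal H_i$-measurable. It produces the same $v$ whenever $i$ has not moved before step $t$. Apply a Gaussian tail bound and a union bound.

(b) Condition on $\xi$, $S_\pm$, the active points other than $i,j$, and $m_ix_i+m_jx_j$. This determines the vectors $v_r$ of the process in which $i,j$ are forced to move exactly at step $s$. The vector $m_ix_i'-m_jx_j'$ is conditionally Gaussian with covariance at most $2I$. If $m_i=m_j$, its mean is zero by symmetry. Otherwise, before the last conditioning, the two points are independent with means of norm $\lesssim1$ and covariances $(1-O(1/n))I$, so its mean has norm $\lesssim1$. Conclude as in (a). ∎

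By (a), the projection of every $x_i-\bar x$ on $W$ has norm $\lesssim1$. Also $|\langle x_j-\bar x,\theta_t\rangle|\lesssim\|\theta_t\|\lesssim n$ for $j\in F_t$, and $\|\theta_{t+1}-\theta_t\|^2\lesssim dN_t$. So step $t$ changes $\|\theta\|^2$ by $\tilde O(nN_t)$ and $b$ by $\tilde O(N_t)$. Therefore, for every $i$,
$$h_i(t+1)-h_i(t)=-\langle z_i,v_t\rangle/\sqrt d+\tilde O(N_t/\sqrt d).\tag{1}$$
Since $\|v_s+\dots+v_{t-1}\|\le\|X\|\sqrt{\tau_t-\tau_s}$, another use of (a) gives
$$|h_i(t)-h_i(s)|\lesssim\sqrt{\tau_t-\tau_s}\quad\text{if $i$ has not moved before step $t$.}\tag{2}$$

**Lemma 3.** *There is a constant $C$ with the following property. If $\sum_{r>s}N_r\le\omega^{-C}\sqrt{dN_s}$ for all $s$, then the one-way process coincides with Lloyd's algorithm.*

*Proof.* Inactive points keep positive margins, by Lemma 1, (2) and $|A_0|\lesssim\varepsilon d$. It remains to show that $h_i(t)<0$ for $i\in F_s$ and $t>s$. Put $v=v_{s+1}+\dots+v_{t-1}$. Then
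$$\langle z_i,v_s+v\rangle=\|z_i\|^2+\langle z_i,v_s-z_i\rangle+\langle z_i-v_s/N_s,v\rangle+\langle v_s,v\rangle/N_s .$$
The first term is $(1+o(1))d$. The next two are $\tilde O(\sqrt\varepsilon\,d)$, by parts (a) and (b) of Lemma 2. Applying (a) to each point that moves after step $s$ bounds the last term by $\tilde O(\sqrt{d/N_s})\sum_{r>s}N_r=o(d)$. By (1), $h_i(t)\le h_i(s)-(1-o(1))\sqrt d<0$. ∎

## 3 Convergence Above the Threshold

**Theorem 1.** *Let $\nu^2=\kappa\log d$ for a constant $\kappa>1$, and let $t$ be an integer with $2^t>\kappa/(\kappa-1)$. With probability $1-o(1)$, Lloyd's algorithm started at $\pm\mu$ has $T\le t$. In particular, $T\le10$ if $\kappa\ge1.001$.*

*Proof.* Let $\beta_s=\kappa2^{-s}-(\kappa-1)$. We show by induction that $N_s\lesssim d^{\beta_s}$ in the one-way process. For $s=1$ this follows from $\mathbb E|A_0|\lesssim d^{\beta_1}$ and Markov's inequality.

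By (2), every $i\in F_{s+1}$ has $|h_i(s)|\lesssim d^{\beta_s/2}$. This margin is the same in the process in which $i$ may not move. In that process it is Gaussian given $\mathcal H_i$. Its standard deviation is at least $c\sqrt n$ whenever the last $d-1$ coordinates of $\theta_s$ have norm at least $\sqrt{nd}/2$, and this holds because $\|\theta_s-\theta_1\|\lesssim\sqrt{d|A_0|}$. So, on an event of probability $1-o(1)$, $N_{s+1}$ is bounded by a variable with expectation
$$\lesssim d^{\beta_1}\cdot d^{\beta_s/2}/\sqrt d=d^{\beta_{s+1}}.$$
Markov's inequality completes the induction.

As $\beta_t<0$, we get $N_t=0$. Lemma 3 applies because $|A_0|\lesssim d^{1-\kappa/2}$. ∎

## 4 Convergence Below the Threshold

Let $t(M)$ be the first step that reassigns at most $M$ points.

**Theorem 2.** *Let $(\log d)^{3/4}\le\nu^2\le\log d-(\log d)^{3/4}$. With probability $1-o(1)$, Lloyd's algorithm started at $\pm\mu$ satisfies*
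$$T=\sqrt d\,e^{-\nu^2/2}\cdot\exp\big(\pm O((\log d)^{2/3})\big).$$
*Moreover, $t(M)\approx\rho/\sqrt M$ for all $1\le M\le\rho^2$.*

In this section both $\rho$ and $1/\varepsilon$ exceed every fixed power of $\omega$. The proof has five parts.

1. **Coupling:** The margins follow independent Brownian motions on the clock $\tau$.
2. **Single Steps:** After a short initial phase, $N_t$ falls by at most a constant factor per step.
3. **Conservation:** Solutions of the heat equation, summed over the margins, are nearly conserved.
4. **Upper Bound:** After step $t(M)$, only $\tilde O(\rho\sqrt M)$ points move.
5. **Lower Bound:** Reaching step $t(M)$ takes $\gtrsim\rho/\sqrt M$ steps.

### 4.1 Coupling with Brownian Motions

Put $\eta(w)=\sqrt{w/d}+d^{-1/4}$. For $w\le|A_0|$ we have $\eta(w)\lesssim\sqrt\varepsilon$.

**Lemma 4.** *There are independent standard Brownian motions $B_i$ in a filtration for which each $\tau_t$ is a stopping time, with $h(t)$ and $F_t$ known at time $\tau_t$, such that the following holds. For all $s<t$ and $i\in A_{t-1}$, with $w=\tau_t-\tau_s$,*
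$$\big|h_i(t)-h_i(s)-B_i(\tau_t)+B_i(\tau_s)\big|\lesssim\eta(w)\sqrt w .$$

*Proof.* Condition on $\xi$, $S_\pm$ and the projections of all points on $W$. The matrix $Z$ with rows $z_i$ is then standard Gaussian on $W^\perp$, conditioned on $Z^\top1_{C_\pm}=0$. Let
$$P_t=\operatorname{span}(1_{C_+},1_{C_-},1_{F_1},\dots,1_{F_t}),\qquad Q_t=\operatorname{span}(v_1,\dots,v_t),$$
and let $p_t,q_t$ be the new Gram–Schmidt vectors at step $t$. That step reveals $v_t=Z^\top1_{F_t}$ and then $Zq_t$.

Given what has been revealed, the block of $Z$ orthogonal to the queried directions on both sides remains standard Gaussian. Also $Z^\top P_{t-1}\subseteq Q_{t-1}$. It follows that
$$\langle v_t,q_t\rangle^2=\|\Pi_{P_{t-1}}^\perp1_{F_t}\|^2\,\chi^2_{d-2-t},\qquad Zq_t=\Pi^\perp_{P_t}\gamma_t+\langle p_t,Zq_t\rangle p_t,$$
where $\gamma_t\in\mathbb R^n$ is standard Gaussian and independent of the past. Set $B(\tau_{t+1})-B(\tau_t)=-\sqrt{N_t}\gamma_t$. Interpolate by independent bridges, and continue independently after the end.

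Vectors in $P_t$ are constant on the unmoved points of each $C_\pm$. So the entries of $\Pi_{P_t}$ between unmoved points are at most $3/n$ in absolute value, and $|p_t(i)|\le C\sqrt{N_t}/n$ for $i\in A_t$. Using $t\le\sqrt d$, we get
$$\langle v_t,q_t\rangle=\sqrt{dN_t}\,\big(1+\tilde O(N_t/d+d^{-1/2})\big),\qquad\langle z_i,q_t\rangle=\gamma_{t,i}+\tilde O(\sqrt{N_t/d})\quad(i\in A_t).$$

By (1) and Lemma 2(a), it now suffices to show that $\sum_{r=s}^{t-1}(v_r-\sqrt{dN_r}\,q_r)$ has norm $\lesssim w+\sqrt w\,d^{1/4}$. The orthogonal vectors $(\langle v_r,q_r\rangle-\sqrt{dN_r})q_r$ contribute $\lesssim w$. What remains is the sum of the $w$ vectors $\Pi_{Q_{r-1}}z_j$, for $j\in F_r$ and $s\le r<t$.

Add these vectors in the order of $(r,j)$. The partial sum $S$ preceding $j$ lies in $Q_{r-1}$. Lemma 2(a) gives $|\langle z_j,S\rangle|\lesssim\|S\|$ and $\|\Pi_{Q_{r-1}}z_j\|^2\lesssim\sqrt d$. So the largest norm $S^*$ of a partial sum satisfies $(S^*)^2\lesssim wS^*+w\sqrt d$, as required. ∎

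For $i\in A_s$, call $h_i(s)+B_i(\tau_t)-B_i(\tau_s)$ its *free position* from $s$ to $t$. The *mean count* of an interval $I$ is $\sum_{i\in A_s}\mathcal N(h_i(s),w)(I)$, where $w=\tau_t-\tau_s$. We will use the following fact:
$$\text{the number of free positions in $I$ is }(1\pm0.1)\cdot(\text{mean count})\pm\log^2d.\tag{3}$$
It holds for all $s,t,I$ by Chernoff's bound and a union bound over $s$, integers $w$, and intervals whose endpoints are quantiles of the mean count.

### 4.2 Single Steps

Apply Lemma 4 from step 1, where its error is $\lesssim\rho$. With (3) and Lemma 1, this gives
$$\#\{i\in A_s:h_i(s)\le x\}\lesssim\rho(x+\rho).\tag{4}$$
If $K$ points move after step $s$, then by (2) they all have $h_i(s)\lesssim\sqrt{N_s+K}$. So (4) implies
$$\sum_{r>s}N_r\lesssim\rho\sqrt{N_s}+\rho^2.\tag{5}$$

For $s\ge2$ put $r_s=N_s/N_{s-1}$ and $D_s=\sqrt{N_s}\min(1,\sqrt{r_s})$. The *overshoot* of $i\in F_s$ is $o_i=-h_i(s)$.

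**Lemma 5.** *Suppose that $D_s\ge\log^2d$ and $r_s\ge\varepsilon^{2/3}$, and let $\sigma=\sqrt{N_{s-1}}$. With absolute constants, and $c_1\le1$:*

*(a) $N_{s+1}\ge c_1N_s\min(1,\sqrt{r_s})$.*

*(b) At least half of the overshoots in $F_s$ lie in $[c\sigma/\sqrt{\log d},\,C\sigma]$, and $\sum_{i\in F_s}o_i^2\le CN_s\sigma^2$.*

*Proof.* In units of $\sigma$, the mean count from $s-1$ to $s$ has a density $f$ that is a sum of unit Gaussians with nonnegative centers. Let $\bar N=\int_{-\infty}^0f$. Comparing term by term, for $x\ge0$,
$$\int_{-\infty}^{-x}f\le\bar Ne^{-x^2/2},\qquad f(x)\ge c\bar Ne^{-x^2/2}.$$
Centers beyond $10\sqrt{\log d}$ contribute at most $d^{-10}$ to $f$ on $(-\infty,1]$. For the other centers, Mills' ratio applies. This gives $f\le C\sqrt{\log d}\,\bar N+d^{-10}$ on $(-\infty,1/\sqrt{\log d}]$.

True and free positions differ by $\tilde O(\sqrt\varepsilon)$ in these units, and $N_s\ge\log^4d$. So (3) gives $0.8\bar N\le N_s\le1.2\bar N$, as well as the first claim in (b). The second claim follows by summing the tail bound over integers $x\le C\sqrt{\log d}$, beyond which there are no overshoots.

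For (a), let $\sigma'=\min(\sigma,\sqrt{N_s})$, which is much larger than the coupling error. The interval $[\sigma'/3,2\sigma'/3]$ has mean count at least $cN_s\sigma'/\sigma\ge c\log^4d$. So at least $cN_s\sigma'/\sigma$ points of $A_s$ have $h_i(s)\le\sigma'$. The next free position of each is below $-\sqrt{N_s}$ with probability at least $\Phi(-2)$, where $\Phi$ is the normal distribution function. Apply (3) again. ∎

The last argument and Lemma 1 also give $N_2\gtrsim\rho\sqrt{N_1}$. Hence $D_2\gtrsim\rho$ and $r_2\gtrsim\sqrt\varepsilon$. As long as $D_s\ge\log^2d$, induction with (a) yields
$$D_{s+1}\ge c_1D_s,\qquad r_{s+1}\ge c_1^2\min(1,r_2)^{2^{1-s}}.$$
Let $t_0=\lceil2\log_2\log d\rceil$ and $c_0=c_1^2/2$. Then
$$N_s\gtrsim\rho^2\quad\text{and}\quad N_s\gtrsim\rho\sqrt{N_{s-1}}\qquad(2\le s\le t_0+1).\tag{6}$$
Also $r_{t_0}\ge c_0$. With (5), this forces $N_{t_0-1}\lesssim\rho^2$, and therefore $\sum_{s\ge t_0}N_s\lesssim\rho^2$.

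Let $M_*=\rho^2/\omega^{C_*}$ for a large constant $C_*$. Until the end of Section 4.5, fix $M\in[\omega,M_*]$ such that the one-way process reaches $t=t(M)$. By (6), $t>t_0+1$. Define the *remaining clock*
$$u_s=N_s+\dots+N_t.$$
Lemma 5 applies up to step $t$, and for $t_0\le s\le t$ we have
$$N_s\ge c_0N_{s-1},\qquad u_{s-1}\le Cu_s,\qquad c_0M\le u_t\le M,\qquad u_{t_0}\approx u_{t_0+1}\approx\rho^2.\tag{7}$$

**Lemma 6.** *Fix $C'\ge0$. For $s\le t$ and $V\ge u_s$, at most $\tilde O(V)$ points of $A_s$ have $h_i(s)\le\omega^{C'}\sqrt V$.*

*Proof.* Put $x=\omega^{C'}\sqrt V$. If $\tau_s-\tau_{t_0}<x^2$, then $\rho^2\lesssim V$ and (4) suffices.

Otherwise take the last $r\ge t_0$ with $w=\tau_s-\tau_r\ge x^2$. By (7), $u_r\lesssim V$. The points in question have free position from $r$ to $s$ at most $2\sqrt w$. For $y\ge0$ we have $\Phi(2-y)\le\omega\Phi(-1-y)+d^{-10}$. So by (3), their number is $\tilde O(1+K)$, where $K$ counts the free positions below $-\sqrt w$. All of those $K$ points have moved by step $s$, so $K\le u_r$. ∎

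### 4.3 A Conservation Law

Let $\varphi_u$ be the density of $\mathcal N(0,u)$. Our test functions $\Psi(h,u)$ are combinations of shifts of $\varphi_u(h)$, taken from a fixed family of polynomial size. They solve $\partial_u\Psi=\frac12\partial_h^2\Psi$. Put
$$G_s=\sum_{i\in A_s}\Psi(h_i(s),u_s),\qquad\mathcal E_r=\sum_{i\in A_r}\big[\Psi(h_i(r+1),u_{r+1})-\Psi(h_i(r),u_r)\big].$$
For any starting step $s_0<t$, telescoping gives
$$G_t+\sum_{s=s_0+1}^t\ \sum_{i\in F_s}\Psi(-o_i,u_s)=G_{s_0}+\sum_{r=s_0}^{t-1}\mathcal E_r.\tag{8}$$

**Lemma 7.** *Let $\mathcal B$ be an interval of steps $r<t$ with $u_r\le V$. Suppose that, for all $r\in\mathcal B$ and $u\in[u_{r+1},u_r]$, we have $|\partial_h^k\Psi|\lesssim\psi V^{-k/2}$ for $k=1,2,3$, and that $\Psi$ and $\partial_h\Psi$ are negligible for $h\ge\sqrt V\log d$. Then, up to a negligible term,*
$$\Big|\sum_{r\in\mathcal B}\mathcal E_r\Big|\lesssim\psi\big(\sqrt V+V^{3/2}/\sqrt d\big).$$

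*Proof.* Margins and Brownian motions travel $\tilde O(\sqrt V)$ during the block. By Lemma 6, all but $\tilde O(V)$ points contribute negligibly. Write $h_i(r+1)-h_i(r)$ as a Brownian increment plus an error $\delta_{i,r}$.

First omit $\delta_{i,r}$ from each summand. For a fixed integer value of $\tau_{t+1}$, Itô's formula makes the result a sum of stochastic integrals of $\partial_h\Psi$. Its quadratic variation is $\lesssim V\cdot\psi^2V^{-1}\cdot V$. The exponential martingale inequality bounds the sum by $\tilde O(\psi\sqrt V)$. We take a union bound over the value of $\tau_{t+1}$, the test function, the block and the dyadic size of the variation.

Now fix a point $i$ and let $f_r=\partial_h\Psi(h_i(r),u_r)$. By (2) and the heat equation,
$$|f_r|\lesssim\psi V^{-1/2},\qquad|f_r-f_{r'}|\lesssim\psi V^{-1}|\tau_r-\tau_{r'}|^{1/2}.$$
By Lemma 4, the sum of the $\delta_{i,r}$ over an interval of clock length $w$ is $\lesssim\eta(V)\sqrt w$. Restoring the errors therefore adds $\sum_rf_r\delta_{i,r}+\tilde O(\psi\eta(V))$.

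Replacing every $f_r$ in this sum by the first one gives $\tilde O(\psi\eta(V))$. To bound the difference, halve the interval of steps recursively. Splitting an interval of clock length $w$ produces the term
$$(f_{\rm middle}-f_{\rm first})\sum_{\text{right half}}\delta_{i,r}=\tilde O\big(\psi V^{-1}\eta(V)w\big).$$
So each of the $O(\log d)$ levels contributes $\tilde O(\psi\eta(V))$. Summing over points gives $\tilde O(\psi V\eta(V))$. Finally, $Vd^{-1/4}\le\sqrt V+V^{3/2}/\sqrt d$. ∎

We will always choose $s_0$ with $u_{s_0}\approx\rho^2$. Then $u_{r+1}\approx u_r$ for $s_0\le r<t$, and we apply Lemma 7 to the $O(\log d)$ blocks on which $u_r$ lies in a dyadic range.

### 4.4 The Upper Bound

**Proposition 1.** $\sum_{s\ge t}N_s\lesssim\rho\sqrt M$.

*Proof.* We first bound the smoothed density of margins at zero, $R(y)=\sum_{i\in A_t}\varphi_y(h_i(t))$. Lemma 6 gives $R(y)\lesssim(y+M)/\sqrt y$. We need the exact leading term and the sign of the next one.

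Let $s_0$ be the last step with $N_{s_0}\ge\rho^2\omega^{4K}$, for a large constant $K$. It exists because $N_1\approx\rho^2/\varepsilon$, and $s_0<t_0$. Write $N_{s_0}=\rho^2\lambda^4$. By (6), $\omega^K\le\lambda\lesssim1$. For an integer $0\le y\le\rho^2$, take
$$\Psi(h,u)=\varphi_{u+y}(h)-\varphi_u(h)=\frac12\int_u^{u+y}\varphi_w''(h)\,dw .$$

Each $\varphi_w''$ is smallest at $0$, and $\Psi(0,u)$ increases in $u$. Also $|F_s|=u_s-u_{s+1}$, with $u_{t+1}=0$. Writing $u^*=u_{s_0+1}$, we get
$$\sum_{s=s_0+1}^t\sum_{i\in F_s}\Psi(-o_i,u_s)\ge\int_0^{u^*}\Psi(0,u)\,du=-\sqrt{\frac{2y}\pi}+\sqrt{\frac2\pi}\big(\sqrt{u^*+y}-\sqrt{u^*}\big).$$
By (5), the last term is at least $\omega^{-C}y/(\rho\lambda)$. By (4) and $|\Psi|\le Cyu^{-3/2}$, we have $|G_{s_0}|\le\omega^Cy/(\rho\lambda^4)$. These constants do not depend on $K$. So for large $K$, $|G_{s_0}|$ is at most half of that last term.

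The errors in (8) total $\tilde O(1+y/\sqrt d)$. Indeed, on a block of scale $V\ge y$, use Lemma 7 with $\psi=yV^{-3/2}$. On the other blocks, treat $\varphi_u$ with $\psi=V^{-1/2}$, and treat $\varphi_{u+y}$ at scale $y$ with $\psi=y^{-1/2}$.

Now $G_t=R(u_t+y)-R(u_t)$, $R(u_t)\lesssim\sqrt M$, and $y/\sqrt d=\varepsilon y/\rho$. Hence (8) gives
$$R(y)\le\sqrt{2y/\pi}-\frac y{\omega^C\rho}+\omega^C\sqrt M\qquad(u_t\le y\le\rho^2).\tag{9}$$
Non-integer $y$ are covered because $\sqrt yR(y)$ is increasing.

Let $U$ be an integer in $[2M,\rho^2]$. Decomposing at the last zero shows that a Brownian motion started at $h$ hits $0$ by time $U$ with probability $\int_0^U\varphi_y(h)\sqrt{2/(\pi(U-y))}\,dy$. By (9), the sum of these probabilities over the margins $h_i(t)$, $i\in A_t$, is at most
$$U-\frac{U^{3/2}}{\omega^C\rho}+\omega^C\sqrt{MU}.\tag{10}$$

Suppose that $i\in F_s$, with $s>t$ and $\tau_s\le\tau_t+U$. By Lemma 4, the Brownian path started from $h_i(t)$ comes within $\tilde O(\eta(U)\sqrt U)$ of zero by time $U$. By Lemma 6, this allowance adds $\tilde O(U\eta(U))$ to the expected number of such paths. By Bernstein's inequality, their number exceeds its expectation by at most $\tilde O(\sqrt U)$. After increasing $C$, the expression (10) therefore bounds the number of such points $i$.

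Choose $U=\lceil\omega^{3C}\rho\sqrt M\rceil$, which is at most $\rho^2$ if $C_*$ is large. Then (10) is less than $U-M$. So $\tau_s\le\tau_t+U$ implies $\tau_{s+1}\le\tau_t+U$, and the clock never passes $\tau_t+U$. ∎

### 4.5 The Lower Bound

**Proposition 2.** $t\gtrsim\rho/\sqrt M$.

*Proof.* Let $a_j=2^j\sqrt{u_t}$, and define $J$ by $a_J^2\le u_{t_0+1}<a_{J+1}^2$. Then $2^J\approx\rho/\sqrt M$. For $t_0<s\le t$ and $0\le j\le J$, put
$$\zeta_s=(N_{s-1}/u_s)^{3/2},\qquad Y_j=\sum_{s:\ a_j^2\le u_s<a_{j+1}^2}\zeta_s .$$
By (7), $Y_j\le C$. A scale crossed in $m$ equal steps has $Y_j$ of order $m^{-1/2}$, so our aim is to show that $Y_j$ is small.

Define $\Psi_a(h,u)=(\varphi_u(h+a)-\varphi_u(h))/a$ and $k_a(u)=\min(a/\sqrt u,\sqrt u/a)$. For scales $a<b$ among $a_0,\dots,a_{J+1}$, let $\Psi=\Psi_a-\Psi_b$ and $k=k_a+k_b$. Taylor's theorem gives
$$\big|\partial_h^l\big(\Psi-1_{\{a^2\le u<b^2\}}\varphi_u'\big)\big|\le Cu^{-1-l/2}k(u),\qquad0\le l\le3.\tag{11}$$

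Use (8) with $s_0=t_0$. Lemma 6 gives $|G_t|\lesssim\sqrt M/a$ and $|G_{t_0}|\lesssim b/\rho$. Lemma 7, with $\psi=V^{-1}\min(\sqrt V/a,\,1,\,b/\sqrt V)$, bounds the errors by $\tilde O(1/a+b/\sqrt d)$.

For every $a$ we have $\int_0^\infty\Psi_a(0,u)\,du=-1$. Hence $\int_0^\infty\Psi(0,u)\,du=0$. Because $N_s=u_s-u_{s+1}$, the sum $\sum_sN_s\Psi(0,u_s)$ is a Riemann sum for this integral. The function $\varphi_u'$ is odd, so (11) gives $|\Psi(0,u)|\le Ck(u)/u$ and $|\partial_u\Psi(0,u)|\le Ck(u)/u^2$. These bound the two tails of the integral and the discretization error. Subtracting the Riemann sum from (8),
$$\sum_{s=t_0+1}^t\sum_{i\in F_s}\big[\Psi(-o_i,u_s)-\Psi(0,u_s)\big]\le C\sum_{s=t_0+1}^t\Big(\frac{N_s}{u_s}\Big)^2k(u_s)+\tilde O\Big(\frac{\sqrt M}a+\frac b\rho\Big).\tag{12}$$

We expand the left side in two ways. By (11), the bracket is at least
$$1_{\{a^2\le u_s<b^2\}}\,o_i\varphi_{u_s}(o_i)/u_s-Co_iu_s^{-3/2}k(u_s).$$
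By Lemma 5(b) and (7), the sum of $o_i\varphi_{u_s}(o_i)/u_s$ over $F_s$ is at least $c\zeta_s/\sqrt{\log d}$, and $\sum_{F_s}o_i\le CN_s^{3/2}$. For $s<t$ we have $(N_s/u_s)^{3/2}\le\zeta_{s+1}$ and $k(u_s)\le Ck(u_{s+1})$. The error terms for $s=t$ are $O(\sqrt M/a)$. Take $a=a_j$ and $b=a_{j'+1}$. With $\Lambda=C\sqrt{\log d}$ and $E=\omega^C$, we obtain
$$\sum_{l=j}^{j'}Y_l\le\Lambda\sum_lY_l\big(2^{-|l-j|}+2^{-|l-j'|}\big)+E\big(2^{-j}+2^{j'-J}\big).\tag{13}$$

Next take $a=a_j$ and $b=2a$. A second-order expansion shows that the bracket is at least
$$o_i\,\frac{\varphi_{u_s}(a)-\varphi_{u_s}(2a)}{u_s}-Co_i^2u_s^{-2}k(u_s).$$
The first term is always nonnegative, and on scale $j$ it is at least $co_iu_s^{-3/2}$. Since $\sum_{F_s}o_i^2\le CN_s^2$, we obtain
$$Y_j\le\Lambda\sum_lY_l^{4/3}2^{-|l-j|}+E\big(2^{-j}+2^{j-J}\big).\tag{14}$$

Lemma 8 below deduces that $Y_j\lesssim2^{-j}+2^{j-J}$. We may assume that $J$ is large, since otherwise the proposition is trivial. Consider the $m$ steps in a sufficiently large constant number of consecutive scales around $J/2$. By (7), they satisfy $\sum N_{s-1}/u_s\ge\sum\log(u_{s-1}/u_s)\ge1$. Hölder's inequality gives
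$$1\le m\Big(\sum\zeta_s\Big)^2\lesssim m2^{-J}.$$
Thus $t\ge m\gtrsim2^J\approx\rho/\sqrt M$. ∎

**Lemma 8.** *If $J=O(\log d)$ and $0\le Y_j\le C$ satisfy (13) and (14), then $Y_j\lesssim w_j:=2^{-j}+2^{j-J}$.*

*Proof.* Fix $j$ and put $\Delta=\min(j,J-j)-\log_2(2E)$. Suppose that $\Delta\ge(\log d)^{2/3}$. Apply (13) to $[j-r,j+r]$ when $r\le\Delta$, and use the trivial bound otherwise. For all $r\ge0$ this gives
$$\sum_{|l-j|\le r}Y_l\le2\Lambda\sum_lY_l2^{-\left||l-j|-r\right|}+C(J+1)\min(1,2^{r-\Delta}).$$
Multiply by $(1-e^{-\beta})e^{-\beta r}$, where $\beta=c/\Lambda$, and sum over $r$. The quantity $S=\sum_lY_le^{-\beta|l-j|}$ then satisfies
$$S\le C\beta\Lambda S+C(J+1)e^{-\beta\Delta}.$$
For small $c$ the first term is at most $S/2$. Since $\beta\Delta\ge c'(\log d)^{1/6}$, we get $Y_j\le(\log d)^{-6}$.

Every other index $l$ has $w_l\gtrsim1$. Let $\Gamma=\max_lY_l/w_l$. Then $Y_l^{4/3}\le(\Gamma/\log^2d+\omega^C)w_l$ for all $l$. Substitute this in (14) and use $w_l2^{-|l-j|}\le w_j$. As $\Lambda(J+1)=O(\log^{3/2}d)$, we find $\Gamma\le\Gamma/2+\tilde O(1)$. ∎

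**Proof of Theorem 2.** By Proposition 1, for $M\in[\omega,M_*]$ the number of steps with $M/2<N_s\le M$ is $\lesssim\rho/\sqrt M$. For the same reason, the number with $1\le N_s\le\omega$ is $\lesssim\rho$. The number with $N_s>M_*$ is $\lesssim1$, because $\sum_{s\ge t_0}N_s\lesssim\rho^2$. Summing over dyadic levels gives $t(M)\lesssim\rho/\sqrt M$ and $T\lesssim\rho$. In particular, the one-way process ends before its limit of $\sqrt d$ steps.

Proposition 2 gives the matching lower bounds for $M\in[\omega,M_*]$. For $M<\omega$ use $T\ge t(M)\ge t(\omega)$, and for $M>M_*$ use $t(M)\ge1$.

Finally, $\sum_{r>s}N_r\lesssim\rho\sqrt{N_s}=\varepsilon\sqrt{dN_s}$ for every $s$. This is (5) if $N_s>M_*$, and otherwise it is Proposition 1 with $M=\max(N_s,\omega)$. By Lemma 3, the one-way process is Lloyd's algorithm. ∎

## 5 An Illustration: Soft and Hard Assignments

At $\nu^2=\frac12\log d$, the optimal classifier errs with probability $d^{-1/4+o(1)}$, and Lloyd's algorithm takes $d^{1/4+o(1)}$ steps.

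The free centers are not the cause. If $\bar x$ and $b$ are set to zero, our proofs apply to the symmetric iteration
$$\lambda\mapsto\frac1n\sum_i\operatorname{sign}(\langle\lambda,x_i\rangle)\,x_i .$$
Replacing $\operatorname{sign}$ by $\tanh$ gives the EM iteration of [DTZ17]. For comparison, we record a local contraction bound of the standard kind; compare [BWY17, WZ21].

**Proposition 3.** *In the setting of Theorem 2, suppose that $n\ge Cd$ for a large constant $C$. With probability $1-o(1)$, the EM iteration maps the unit ball around $\mu$ into itself and is a $1/2$-contraction there.*

*Proof.* The iteration is unchanged by flipping the signs of points, so write $x_i=\mu+g_i$ with $g_i$ standard Gaussian. For $\lambda$ in the ball, $\langle\lambda,x_i\rangle\ge\nu^2/4$ unless $\langle\mu,g_i\rangle$ or $\langle\lambda-\mu,g_i\rangle$ is below $-\nu^2/4$. A tail bound and the operator norm bound show that there are at most $k=Cn/\nu^4$ exceptions.

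Every submatrix of $X$ with $k$ rows has squared norm at most $C(d+k\nu^2+k\log(en/k))$. So the Jacobian $\frac1n\sum\operatorname{sech}^2(\langle\lambda,x_i\rangle)x_ix_i^\top$ has norm at most $Cd/n+o(1)\le1/2$.

It remains to locate the image of $\mu$. Its first coordinate has mean $\nu$ and variance $o(1)$. Given $\xi$, its other coordinates are centered Gaussian with covariance at most $I/n$. So it lies within $\sqrt{d/n}+o(1)\le1/2$ of $\mu$. ∎

**Remark 1** (Smoothed Complexity). Given the component labels, our sample is a Gaussian perturbation of copies of two points. After scaling and a rigid motion, these two points lie in the unit cube. Hence, in the model of [AMR11], the smoothed number of iterations is at least $n^{1/2-o(1)}$ for $k=2$, $d=n$ and every perturbation size $\sigma\le1$.

**Remark 2** (Scope). The theorems are asymptotic and concern running time. The whole run reassigns only a $\tilde O(\varepsilon)$ fraction of the points. We expect $d^{1/2+o(1)}$ steps at constant signal-to-noise ratio as well, but we have not proved this. The proof needs each point to change cluster at most once, and we do not expect that to hold for constant $\nu$, for much larger $n$, or from a random start.
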